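# The Stochastic Inverse Eigenvalue Problem for Random Walks: Bandwidth Three Realizes Every Primitive Nonzero Spectrum, and Bandwidth Two Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic inverse eigenvalue problem when all entries outside a band are prescribed to be zero. We prove that the nonzero spectrum of every primitive stochastic matrix is realized, in all sufficiently large orders, by a random walk on a line with jumps of length at most three. The constant three is optimal: we give a list of nine numbers that is the nonzero spectrum of a primitive stochastic matrix, but of no nonnegative pentadiagonal matrix of any order. We also consider prescribed stationary vectors. An explicit pentadiagonal matrix combines any positive log-concave stationary vector with any non-Perron eigenvalues in $[0,1)$, without appended zeros. For primitive nonzero spectra whose power sums are all positive, bandwidth four allows a stationary vector that is constant outside a bounded set of states.

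**Key words.** inverse eigenvalue problem, stochastic matrix, prescribed entries, band matrix, Boyle–Handelman theorem, stationary vector

**AMS subject classifications.** 15A18, 15A29, 15B51, 60J10, 65F18

## 1. Introduction

A square nonnegative matrix is *stochastic* if its row sums equal one, and *primitive* if some power of it is positive. A matrix $C$ has *bandwidth at most $b$* if $C_{ij}=0$ for $|i-j|>b$. Thus $b=1$ means tridiagonal and $b=2$ means pentadiagonal. A stochastic matrix of bandwidth at most $b$ describes a random walk on a line with jumps of length at most $b$.

Zhao, Jin, and Bai [17] proposed a Riemannian conjugate gradient method for the stochastic inverse eigenvalue problem with prescribed entries (StIEP-PE). Their motivating example is a random walk on a line, and they close by asking about a prescribed stationary vector. Their method presupposes that a solution exists. We address existence for the following problem, in which zero eigenvalues may be appended.

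**Banded StIEP.** *Given a list $\Lambda=(1,\lambda_2,\dots,\lambda_d)$ of nonzero complex numbers and an integer $b$, find a primitive stochastic matrix of bandwidth at most $b$ whose nonzero eigenvalues, with multiplicities, are $\Lambda$.*

Put $s_t=1+\sum_{i\ge2}\lambda_i^t$. We call $\Lambda$ *admissible* if it is self-conjugate and

$$|\lambda_i|<1\ \ (i\ge2),\qquad s_t\ge0,\qquad s_t>0\Rightarrow s_{jt}>0\quad(j,t\ge1).$$

These conditions are necessary, by the Perron–Frobenius theorem and because closed walks can be repeated. Without prescribed entries they are also sufficient.

**THEOREM 1.1** (Boyle and Handelman [3]). *The list $\Lambda$ is the nonzero spectrum of a primitive matrix if and only if it is admissible.*

Kim, Ormes, and Roush [8] proved the integer analogue using polynomial matrices and power series. Laffey [9] gave a constructive proof when $s_t>0$ for $t\ge2$, using Hessenberg matrices. For a related power series method, see [10]. These theorems give no bound on the bandwidth that is independent of the list. At the other extreme, nonnegative tridiagonal matrices have real spectra, which were described by Friedland and Melkman [6]. For recent work in fixed small orders, see [16].

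In this paper, we determine the least bandwidth for which Theorem 1.1 remains true. **Bandwidth three suffices for every admissible list (Theorem 2.3), and bandwidth two does not (Theorem 3.4).** The construction does not use Theorem 1.1. It borrows from [8] the idea of dividing the target polynomial by determinants of cycles until a nonnegative power series remains. The lower bound comes from a new trace inequality for a class of pentadiagonal matrices. It resembles the inequalities of Johnson, Loewy, and London [7, 11], but depends on the number of nonzero eigenvalues instead of the order.

We then prescribe the stationary vector as well. Soules' construction [15] does this for nonnegative eigenvalues, with matrices that are in general dense. We give a pentadiagonal solution for log-concave stationary vectors (Theorem 4.1). For admissible lists with all $s_t>0$, we obtain bandwidth four with any nonincreasing stationary weights outside a bounded set of states (Theorem 4.2).

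Section 2 contains the construction, and section 3 proves its optimality. Section 4 treats stationary vectors. Section 5 gives an example and an application to graphs, and section 6 lists the remaining questions.

## 2. A construction of bandwidth three

### 2.1. Reformulation

Let $\Lambda$ be admissible, and set

$$g(z)=\prod_{i\ge2}(1-\lambda_iz),\qquad f(z)=(1-z)g(z).$$

It suffices to find an irreducible nonnegative band matrix $A$ with $\det(I-zA)=f(z)$. Such a matrix is primitive, since $1$ is its only eigenvalue of maximal modulus. Diagonal similarity by its Perron vector makes it stochastic and preserves its zero entries.

We identify $A$ with its weighted digraph. Cycles and paths have no repeated vertices. For a cycle or path $\gamma$, let $|\gamma|$ be its length and $w(\gamma)$ the product of its edge weights. We use the standard expansions

$$\det(I-zA)=\sum_{\mathcal C}\prod_{\gamma\in\mathcal C}\big(-w(\gamma)z^{|\gamma|}\big),\tag{2.1}$$

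$$\det(I-zA)\,[(I-zA)^{-1}]_{xy}=\sum_{\gamma:x\to y}w(\gamma)z^{|\gamma|}\det(I-zA_{\setminus\gamma}).\tag{2.2}$$

Here $\mathcal C$ runs over families of vertex-disjoint cycles, and $A_{\setminus\gamma}$ is obtained by deleting the vertices of the path $\gamma$.

A polynomial is of *companion type* if it equals $1-\sum_{t\ge1}p_tz^t$ with all $p_t\ge0$. A series $h=\sum_{t\ge1}h_tz^t$ is *$\theta$-regular* if all $h_t\ge0$ and $h_t/\theta^t$ has a finite positive limit.

### 2.2. Basic properties

**LEMMA 2.1.** *There exist $\theta\in(0,1)$ and polynomials $Q_1,\dots,Q_m$, with product $Q$, such that:*

(a) *$Q_j=1-w_jz^{k_j}$ with $0<w_j<\theta^{k_j}$, for $j<m$;*

(b) *$Q_m=(1-\theta z)H(z)$ is of companion type, where $H=\sum_{i<K}H_iz^i$ and all $H_i>0$;*

(c) *$h=1-f/Q$ is $\theta$-regular.*

*Proof.* Choose $R>1$ with $R|\lambda_i|<1$ for $i\ge2$. We work in the Banach algebra of real power series with norm $\|u\|=\sum|u_t|R^t$. Choose $p\ge1$ with $\sum_{i\ge2}(R|\lambda_i|)^p<1/2$. For $\delta>0$ put $\theta=1-\delta$ and

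$$B(z)=1+\delta(z+\dots+z^{p-1})=\prod_j(1-\nu_jz).$$

The $\nu_j$ tend to zero with $\delta$. Fix $\delta$ so small that $\theta R>1$ and $\sum_jR|\nu_j|<1/2$. Then $G=g/B$ has a logarithm in the algebra, and

$$\frac{f}{(1-\theta z)G}=1-\frac{\delta z^p}{1-\theta z}.\tag{2.3}$$

Define $\tau_t$ by the formal identity $(1-\theta z)G=\exp(-\sum_t\tau_tz^t/t)$. By (2.3), $\tau_t=s_t$ for $t<p$. For $t\ge p$,

$$\tau_t=\theta^t+\sum_{i\ge2}\lambda_i^t-\sum_j\nu_j^t>\theta^t-R^{-t}>0.$$

Hence all $\tau_t\ge0$, and $\tau_t>0$ implies $\tau_{jt}>0$. Moreover, as $T\to\infty$,

$$\exp\Big(-\sum_{t\le T}\frac{\tau_tz^t}{t}\Big)\cdot\exp\Big(\sum_{t\le T}\frac{(\theta z)^t}{t}\Big)\longrightarrow G\tag{2.4}$$

in norm. For fixed $T\ge p$, we approximate each factor in (2.4) by a polynomial that agrees with it through order $T$.

For the first factor take $E=\prod_{k\le T}(1-\omega_kz^k)^N$, where the $\omega_k$ are defined recursively by

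$$N\sum_{k\mid t}k\,\omega_k^{t/k}=\tau_t,\qquad t\le T.$$

If $\tau_t=0$, then $\tau_k=0$ for all $k\mid t$, so $\omega_t=0$ by induction. Otherwise $\omega_t=\tau_t/(tN)+O(N^{-2})$, which is positive for large $N$. It follows also that $E$ tends to the first factor in norm as $N\to\infty$.

Write the second factor as $\sum_k\gamma_k\theta^kz^k$. It is entire, and all $\gamma_k>0$. Set $\gamma_k=0$ for $k<0$. Differentiation gives $k\gamma_k=\gamma_{k-1}+\dots+\gamma_{k-T}$, and hence

$$k(\gamma_{k-1}-\gamma_k)=\gamma_{k-1-T}\ge0\qquad(k\ge1).$$

For $K>T$ let $H=\sum_{k<K}\gamma_k\theta^kz^k$. Since the $\gamma_k$ are nonincreasing, $(1-\theta z)H$ is of companion type.

By choosing $T$ large, and then $N$ and $K$ large, we ensure that $EH$ is invertible and that $\eta=G/(EH)-1$ satisfies

$$\eta=O(z^p),\qquad\|(1-\theta z-\delta z^p)\eta\|<\delta/2.$$

Let $Q_1,\dots,Q_{m-1}$ be the nonconstant factors $1-\omega_kz^k$ of $E$, with repetitions, and let $Q_m=(1-\theta z)H$. Then (b) holds. Since $E$ has no zero in $|z|\le R$, we have $w_j<R^{-k_j}<\theta^{k_j}$, which is (a).

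Finally, (2.3) gives $h=y/(1-\theta z)$ with $y=\delta z^p-(1-\theta z-\delta z^p)\eta$. Thus $h_t=0$ for $t<p$. For $t\ge p$,

$$h_t/\theta^t=\sum_{j\le t}y_j\theta^{-j}\ge\delta/2,$$

and these sums converge because $\theta^{-1}<R$. ∎

The next lemma replaces an infinite series by finitely many nonnegative coefficients.

**LEMMA 2.2.** *Let $Q_1,\dots,Q_m$ satisfy* (a) *and* (b). *Let $h$ be any $\theta$-regular series for which $Qh$ is a polynomial. Put $L_0=1$, and choose $L_1,\dots,L_m$ in turn, each sufficiently large. Then*

$$h=\sum_{j=0}^m\frac{P_j}{Q_1\cdots Q_j},\qquad P_j=\sum_{L_j\le t<L_{j+1}}p_tz^t,\qquad L_{m+1}=L_m+K,\tag{2.5}$$

*where all $p_t\ge0$, and $p_t>0$ for $L_m\le t<L_{m+1}$.*

*Proof.* Start with $h^{(0)}=h$. Let $P_{j-1}$ consist of the terms of $h^{(j-1)}$ of degree below $L_j$, and put

$$h^{(j)}=Q_j\big(h^{(j-1)}-P_{j-1}\big).$$

Then $h^{(j)}=O(z^{L_j})$, and $Q_{j+1}\cdots Q_mh^{(j)}$ is a polynomial. Suppose that $h^{(j-1)}$ is $\theta$-regular, with limit $\alpha$.

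If $j<m$, the coefficient of $h^{(j)}$ of degree $t\ge L_j$ equals $h^{(j-1)}_t$ for $t<L_j+k_j$, and $h^{(j-1)}_t-w_jh^{(j-1)}_{t-k_j}$ otherwise. By (a), these are positive when $L_j$ is large. So $h^{(j)}$ is $\theta$-regular, with limit $\alpha(1-w_j\theta^{-k_j})$.

If $j=m$, the coefficients of $h^{(m)}$ of degree at least $L_m+K$ equal those of the polynomial $Q_mh^{(m-1)}$. They vanish when $L_m$ is large. For $0\le i<K$, as $L_m\to\infty$,

$$\theta^{-L_m}h^{(m)}_{L_m+i}\longrightarrow\alpha\,[z^i]\frac{Q_m}{1-\theta z}=\alpha H_i>0.$$

Taking $P_m=h^{(m)}$ completes the proof. ∎

### 2.3. A three-lane construction

Consider a *forward lane* $U_0\to U_1\to\cdots$ with edges of weight one. A *return lane based at $U_x$* is a path $\cdots\to Y_{x+2}\to Y_{x+1}\to Y_x:=U_x$ with edges of weight one, whose other vertices are new. Its *rung of index $t\ge1$* is the edge

$$U_{x+\lceil t/2\rceil-1}\longrightarrow Y_{x+\lfloor t/2\rfloor}.$$

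This rung closes a cycle of length $t$ through $U_x$.

**ALGORITHM 2.1** (a three-lane realization).

*Step 0.* Choose $Q_1,\dots,Q_m$ and $h$ by Lemma 2.1.

*Step 1.* Compute (2.5) with $L_j=2x_j+1$, where $x_1\ge1$ and $x_{j+1}\ge x_j+\deg Q_j$ for $1\le j<m$.

*Step 2.* Attach a return lane $(V_x)$ based at $U_0$. Give its rung of index $t$ the weight $p_t$.

*Step 3.* For each $j$, attach a return lane $(W_x)$ based at $U_{x_j}$. Give its rung of index $t$ the weight $-[z^t]Q_j$.

*Step 4.* End each lane at its last vertex on a rung of positive weight. List the vertices in the order
$$U_0,\ V_1,W_1,U_1,\ V_2,W_2,U_2,\ \dots,$$
omitting those that are absent. Let $A$ be the weighted adjacency matrix.

By Step 1, the lanes of Step 3 use disjoint ranges of indices.

**THEOREM 2.3.** *For every admissible list $\Lambda$ there is an $n_0$ such that, for each $n\ge n_0$, some primitive stochastic $n$-by-$n$ matrix of bandwidth at most three has nonzero spectrum $\Lambda$.*

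*Proof.* Let $A$ be produced by Algorithm 2.1. Lane edges join positions at distance at most three, and rungs join positions at distance at most two.

A cycle avoiding $U_0$ is closed by a rung of Step 3. The cycles belonging to $Q_j$ all contain $U_{x_j}$, and cycles belonging to different factors are disjoint.

A cycle through $U_0$ cannot use a rung of Step 3, since it would then revisit a base $U_{x_j}$. It is therefore closed by a rung of Step 2. If this rung has index in $[L_j,L_{j+1})$, the cycle meets all cycles belonging to $Q_1,\dots,Q_j$ and none belonging to later factors. By (2.1) and (2.5),

$$\det(I-zA)=Q-\sum_{j=0}^mP_jQ_{j+1}\cdots Q_m=Q(1-h)=f.$$

The rung of Step 2 of index $L_m+K-1$ has positive weight, and its cycle contains all $U_x$ and $V_x$. Each $W_x$ lies on a cycle that meets this one. Hence $A$ is irreducible.

The order of $A$ is $L_m$ plus a constant, and $L_m$ can be any large odd number. To obtain the other parity, split $U_0$ into two vertices, giving each all of its outgoing edges and half of each incoming weight. This replaces a product $XY$ by $YX$, so it preserves the nonzero spectrum. It also preserves irreducibility. Since $W_1$ is absent, the order $U_0',U_0,V_1,U_1,\dots$ still has bandwidth at most three. The reduction in section 2.1 finishes the proof. ∎

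## 3. Optimality of the bandwidth

In this section, $A$ is a nonnegative pentadiagonal matrix of order $n$, with $s_t=\operatorname{tr}A^t$, $f=\det(I-zA)$, and $d=\deg f$. We assume that

$$s_1=s_2=s_3=0,\quad\text{and $A$ has exactly one positive eigenvalue, counted with multiplicity.}\tag{3.1}$$

Only one strongly connected component contains a cycle. Passing to it, we may assume that $A$ is irreducible. Every edge then lies on a cycle, and all cycles have length at least four.

### 3.1. A transfer recurrence

The graph joining integers at distance one or two is a strip of triangles $\{l-1,l,l+1\}$. Each of its cycles bounds a run of consecutive triangles. Hence a cycle of $A$ has an interval $[i,j]$ as its vertex set, and we say that it *begins* at $i$ and *ends* at $j$. It uses the edges $\{i,i+1\}$ and $\{j-1,j\}$, and the edge $\{l-1,l+1\}$ *over* each interior vertex $l$. Its edges over consecutive vertices point in opposite directions. Since $s_2=0$, each interval carries at most one cycle.

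We define three sequences of weights.

- $c_l$ is the weight of the edge over $l$, or zero if there is none. We set $c_1=c_n=1$.
- $b_i$ is the weight of the edge $\{i,i+1\}$ if a cycle begins at $i$, and zero otherwise.
- $a_j$ is the weight of the edge $\{j-1,j\}$ if a cycle ends at $j$, and zero otherwise.

Call $\{l,l+1\}$ a *junction* if the edges over $l$ and $l+1$ both exist and point in the same direction. Cycles using the first edge must then end at $l+1$, and those using the second must begin at $l$. So $b_la_{l+1}>0$. Conversely, if $b_la_{l+1}>0$, the direction of the shared edge $\{l,l+1\}$ forces a junction. Two overlapping junctions would give a 3-cycle, so junctions are disjoint.

For $j\ge i+2$, the interval $[i,j]$ carries no cycle if its interior contains a junction. Otherwise its cycle weight is $b_ic_{i+1}\cdots c_{j-1}a_j$.

Call $j\in\{0,\dots,n\}$ a *cut* if $\{j,j+1\}$ is not a junction. Let $D_j$ and $E_j$ be the principal minors of $I-zA$ on $[1,j]$ and $[j+1,n]$. At a cut, define

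$$N_j=\sum_{i\le j}b_ic_{i+1}\cdots c_j\,z^{j-i+1}D_{i-1},\qquad M_j=\sum_{l>j}c_{j+1}\cdots c_{l-1}a_l\,z^{l-j}E_l,$$

omitting the terms for which $[i+1,j]$, respectively $[j+1,l-1]$, contains a junction. At most one cycle of a disjoint family crosses a cut, so (2.1) gives

$$f=D_jE_j-N_jM_j.\tag{3.2}$$

Reversing the order of the vertices exchanges $(a,D,N)$ with $(b,E,M)$.

A *step* leads from one cut to the next. A *simple step* passes one vertex, and

$$D_j=D_{j-1}-a_jzN_{j-1},\qquad N_j=z(c_jN_{j-1}+b_jD_{j-1}).\tag{3.3}$$

For a step across a junction $\{l,l+1\}$ we have $D_l=D_{l-1}-a_lzN_{l-1}$ and

$$D_{l+1}=D_l-c_la_{l+1}z^2N_{l-1},\qquad N_{l+1}=b_lc_{l+1}z^2D_{l-1}+b_{l+1}zD_l.\tag{3.4}$$

Both kinds of step can be written as

$$D'=D-\alpha N,\qquad N'=qN+\beta D',\tag{3.5}$$

where $\alpha,\beta,q$ are polynomials with nonnegative coefficients and no constant term. Here $\alpha\ne0$ exactly when a cycle ends in the step, and $\beta\ne0$ exactly when a cycle begins in it.

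We always have $q\ne0$. At a junction this follows from $b_lc_lc_{l+1}a_{l+1}>0$. For a simple step, $q=z(c_j+a_jb_jz)$, and $q=0$ would contradict irreducibility.

Let $j_0$ be the first cut for which $[1,j_0]$ contains a cycle, and $j_1$ the last cut for which $[j_1+1,n]$ contains one. Since $D=1$ at all cuts before $j_0$, (3.5) shows that $D_{j_0}$ is of companion type. The same holds for $E_{j_1}$. Both have degree at least four.

From now on, inequalities between rational functions refer to large positive $z$, and limits are taken as $z\to+\infty$.

**LEMMA 3.1.** *At every cut $j$ with $j_0\le j\le j_1$, we have $D_j,E_j<0$ and $N_j,M_j>0$. Every step between these cuts is simple and has $c_j>0$.*

*Proof.* Fix any $z>0$, and follow the argument of the nonzero vector $(D,N)$, starting from argument zero at $(1,0)$. Perform each step (3.5) as three continuous motions: subtract $\alpha N$ from $D$, scale $N$ by $q$, and add $\beta D$ to $N$. The two shears turn the vector counterclockwise, and the scaling preserves axes and quadrants. So the argument never crosses a multiple of $\pi/2$ clockwise.

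The final argument is continuous in $z$ and lies in $[0,\pi/2)$ for small $z$. The final first coordinate is $f(z)$, which has one positive zero and is negative beyond it. For large $z$ the final argument is therefore in $(\pi/2,3\pi/2)$, and all earlier arguments are in $[0,3\pi/2)$. Since $D_{j_0}<0$, we get $D_j<0$ at all cuts $j\ge j_0$. By symmetry, $E_j<0$ at all cuts $j\le j_1$.

For $j_0\le j\le j_1$, (3.2) now gives $N_jM_j>0$. Suppose that $N_j<0$. Then $D$ and $N$ are negative at all later cuts. After the last step with $\beta\ne0$, we have $N/D\ge\beta\to\infty$. A cycle beginning in that step ends in a later step. At the first later step with $\alpha\ne0$, we obtain $D'=D(1-\alpha N/D)>0$, a contradiction. Thus $N_j,M_j>0$.

Finally, if $D<0<N$, then a junction step, or a simple step with $c_j=0$, gives $N'\le0$. This proves the last assertion. ∎

For $j_0\le j\le j_1$ put $u_j=-D_j/N_j>0$ and $v_j=1/u_j$. By (3.3), for $j_0<j\le j_1$,

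$$u_j=\frac{a_j+u_{j-1}/z}{c_j-b_ju_{j-1}},\qquad v_{j-1}=\frac{b_j+v_j/z}{c_j-a_jv_j}.\tag{3.6}$$

Both denominators are positive, and $u_j>a_j/c_j$.

Call a vertex $j\in(j_0,j_1]$ *left critical* if $a_j>0$ and $u_j\to a_j/c_j$. *Right critical* vertices are defined by reversing the order. Let $J$ be the first left critical vertex, or $\max(j_0,j_1)+1$ if there is none. Let $J'$ be the last right critical vertex, or $\min(j_0,j_1)$ if there is none.

### 3.2. A trace inequality

Put $\omega=(s_8/4)^{1/2}$. Each 4-cycle has weight at most $\omega$. The same bound holds for the *total* weight of the 4-cycles in $[1,j]$ whenever $D_j=1-\sum p_tz^t$ is of companion type. Indeed, that total is $p_4$, and the eighth power of the leading block has trace $4p_4^2+8p_8\le s_8$.

**LEMMA 3.2.** *The 4-cycles in $[1,J-1]$ have total weight at most $36\omega$. The same holds for $[J'+1,n]$.*

*Proof.* By symmetry it suffices to treat $[1,J-1]$. If no cycle ends in $(j_0,J)$, then $D_{J-1}=D_{j_0}$ is of companion type, and we are done. Otherwise let $m\in(j_0,J)$ be any vertex with $a_m>0$. Call $j$ *double* if $a_jb_j>0$. For $j_0\le j\le m$, let $L_j$ be the number of vertices in $(j,m]$ that are not double.

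*Expansions at infinity.* If $j_0<j<J$ and $a_j>0$, then $v_j$ has a limit in $[0,c_j/a_j)$. Downward induction from $m$, using (3.6), shows that

$$v_j=\sum_{t\ge0}v_{j,t}z^{-t},\qquad v_{j,t}\ge0\ \text{ for }t\le L_j.$$

Let $X_j=\{t\le L_j:v_{j,t}>0\}$. The same expansion of (3.6) gives three rules:

(i) if $b_j>0$, then $0\in X_{j-1}$;

(ii) if $t\in X_j$ and $t+1\le L_{j-1}$, then $t+1\in X_{j-1}$;

(iii) if $j$ is double, then $X_j\subset X_{j-1}$.

*The set $X_{j_0}$ is sparse.* Write $D_{j_0}=1-P$ and $\delta=\deg P\ge4$. If the step ending at $j_0$ is simple, then $N_{j_0}=\kappa P+b_{j_0}z$, where $\kappa=c_{j_0}/a_{j_0}$. If it crosses a junction, then $N_{j_0}>0$ forces $a_lb_{l+1}=0$ in (3.4). In that case $N_{j_0}$ is a combination of $z$ and $z^2$, and we set $\kappa=0$.

In both cases $\hat v=v_{j_0}-\kappa$ tends to zero and satisfies

$$\hat vP=\hat v+\gamma,$$

where the polynomial $\gamma$ involves only the exponents $e$ and $e+1$. Here $e=0$ in the first case and $e=1$ in the second.

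If $t\in X_{j_0}$ and $t\ge1$, the coefficient of $z^{\delta-t}$ in $\hat vP$ is positive. So either $\delta-t\in\{e,e+1\}$, or $t-\delta$ is a positive element of $X_{j_0}$. Also, $0\in X_{j_0}$ is possible only when $e=0$. Consequently

$$X_{j_0}\ \text{meets at most two residue classes modulo }\delta.\tag{3.7}$$

*There are at most three double vertices in $(j_0,J)$.* Otherwise take $m$ to be the fourth, and let $i$ be the third. There are no junctions in this range and no 3-cycles, so $m-i\ge3$. Thus $L_{i-1}\ge2$, and $0\in X_{i-1}$ by (i). Apply (ii) and (iii) down to $j_0$. The two earlier double vertices produce three consecutive elements of $X_{j_0}$, contradicting (3.7).

*Counting the cycles.* Now let $m$ be the last vertex in $(j_0,J)$ with $a_m>0$. If $i\in(j_0,m]$ and $b_i>0$, rules (i)–(iii) give $i-1-j_0-r\in X_{j_0}$, where $r\le3$ counts the double vertices in $(j_0,i)$. By (3.7), these vertices $i$ lie in at most eight residue classes modulo $\delta$.

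For $j_0<j<J$, equations (3.3) and (3.6) give

$$\frac{D_j}{D_{j-1}}=\frac{c_j+a_jb_jz}{c_j-a_jv_j},$$

and the denominator has a positive limit. The degree of $D_j$ therefore increases only at double vertices, and then by one. Hence $\deg D_j\le\delta+3$.

Put $j_2=\max(j_0,m-\delta-6)$. We claim that $D_j$ is of companion type for $j_0\le j\le j_2$. Suppose that $D_{j-1}=1-\sum_\ell p_\ell z^\ell$ is of companion type and $j_0<j\le j_2$. Since $L_{j-1}\ge\delta+4$, for $t\ge1$ we have

$$[z^t]N_{j-1}=[z^t](-v_{j-1}D_{j-1})=\sum_{\ell\ge t}p_\ell\,v_{j-1,\ell-t}\ge0.$$

The claim follows from (3.3). So the 4-cycles in $[1,j_2]$ have total weight at most $\omega$.

Every other 4-cycle in $[1,J-1]$ begins in $[j_2-2,m]$. At most three of them begin at or before $j_0$. The rest begin within a range of $\delta+9\le4\delta$ consecutive vertices and in eight residue classes, so there are at most $32$ of them. The total weight is at most $(1+3+32)\omega$. ∎

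**THEOREM 3.3.** *Let $A$ be a nonnegative pentadiagonal matrix of any order that satisfies* (3.1) *and has $d$ nonzero eigenvalues. Then*

$$s_4^2\le4(d+76)^2s_8.\tag{3.8}$$

*Proof.* We first show that $J'-J\le d$. We may assume $J<J'$, so that both vertices are critical.

Call a positive rational function *heavy* if it is bounded at infinity and strictly exceeds the leading term of its expansion there. Products of heavy functions are heavy. By the definition of a critical vertex, $u_J$ is heavy.

Suppose that $u_{j-1}$ is heavy and $j\le j_1$. The positive function $c_j-b_ju_{j-1}$ is at most its limit, so that limit is positive. By (3.6), $u_j$ is heavy. Since $N_j=z(c_j-b_ju_{j-1})N_{j-1}$, the degree of $N$ increases by one in this step.

At the cut $j=J'-1$, it follows that $u_j$ is heavy and $\deg N_j\ge J'-J$. The function $\tilde u_j=-E_j/M_j$ is also heavy, because $J'$ is right critical. By (3.2),

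$$-f=N_jM_j(1-u_j\tilde u_j)>0.$$

A heavy function smaller than one cannot tend to one. Hence $d=\deg(N_jM_j)\ge J'-J$.

The 4-cycles not covered by Lemma 3.2 begin in $[J-3,J']$, so there are at most $d+4$ of them. The total weight of all 4-cycles is $s_4/4$. Therefore $s_4/4\le(d+76)\omega$, which is (3.8). ∎

**THEOREM 3.4.** *There is an admissible list of nine numbers that is not the nonzero spectrum of any nonnegative pentadiagonal matrix. Consequently, the banded StIEP is solvable for all admissible lists if and only if $b\ge3$.*

*Proof.* Consider the reciprocals of the roots of

$$f_\varepsilon(z)=1-\varepsilon z^4-z^5-z^6-z^7+\big(\tfrac12\varepsilon^2-\varepsilon^3\big)z^8-z^9.$$

For $\varepsilon=0$ they are the eigenvalues of a primitive companion matrix with cycle lengths $5,6,7,9$. Exactly one of them is positive, and it is simple and strictly dominant. Also, $s_t>0$ for $t=5,6,7$ and for all $t\ge9$.

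These properties persist for small $\varepsilon>0$. Indeed, the roots vary continuously, the dominant one controls all large $t$ uniformly, and only finitely many other $t$ remain. Newton's identities give

$$s_1=s_2=s_3=0,\qquad s_4=4\varepsilon,\qquad s_8=8\varepsilon^3.$$

After division by its dominant element, the list is therefore admissible. The ratio $s_4^2/s_8=2/\varepsilon$ is unchanged by this scaling, and it violates (3.8) for small $\varepsilon$. The last assertion now follows from Theorem 2.3. ∎

## 4. StIEP with a prescribed stationary vector

We begin with nonnegative eigenvalues, for which no zeros need to be appended. The walk below has two lanes moving in opposite directions, as in the sampler of Diaconis, Holmes, and Neal [5]. For uniform weights and zero non-Perron eigenvalues, it is a discrete counterpart of the damping $1/x$ of Castro and Cox [4]. That case is also closely related to perfect shuffling by lazy swaps [1].

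**THEOREM 4.1.** *Let $\pi_1,\dots,\pi_n>0$ and $F_i=\pi_1+\dots+\pi_i$. Suppose that $\pi_i/F_i$ is nonincreasing, as it is when $\pi$ is log-concave. Then, for any $\mu_2,\dots,\mu_n\in[0,1)$, there is a primitive stochastic pentadiagonal matrix $C$ with $\pi^TC=\pi^T$ and spectrum $(1,\mu_2,\dots,\mu_n)$. Once the $\mu_i$ are sorted, it can be computed in $O(n)$ arithmetic operations.*

*Proof.* If $\pi$ is log-concave, each ratio $\pi_{i-k}/\pi_i$ is nondecreasing in $i$, and hence so is $F_i/\pi_i$.

Sort the $\mu_i$ increasingly, set $\mu_1=0$ and $F_0=0$, and define

$$r_i=(1-\mu_i)\pi_i/F_i,\qquad r_{n+1}=r_{n+2}=0.$$

This sequence is nonincreasing. Put $C_{ii}=\mu_i+r_i-r_{i+1}$. The other nonzero flows $\pi_xC_{xy}$ are as follows.

| Pair | Direction | Flow |
|---|---|---|
| $\{i,i+1\}$ | from the even to the odd vertex | $r_{i+1}\pi_i$ |
| $\{i,i+1\}$ | from the odd to the even vertex | $(r_{i+1}-r_{i+2})F_i$ |
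| $\{i,i+2\}$ | rightward for odd $i$, leftward for even $i$ | $r_{i+2}F_i$ |

Both the off-diagonal flow into $i$ and the off-diagonal flow out of $i$ equal

$$r_iF_{i-1}+r_{i+1}\pi_i=\pi_i(1-C_{ii}).$$

Thus $C$ is stochastic and $\pi^TC=\pi^T$.

Put $q_l=r_lF_{l-1}/\pi_l=1-\mu_l-r_l$. Every cycle occupies an interval, and for $i<j$ the cycle on $[i,j]$ has weight $(r_j-r_{j+1})q_{i+1}\cdots q_j$. This is positive for $[1,n]$, so $C$ is irreducible. By (2.1), the leading minors $D_j$ of $I-zC$ satisfy

$$S_j=z(q_jS_{j-1}+D_{j-1}),\qquad D_j=(1-\mu_jz)D_{j-1}-(r_j-r_{j+1})S_j,$$

with $D_0=1$ and $S_0=0$. Induction gives, for $j\ge1$,

$$S_j=z\prod_{i\le j}(1-\mu_iz),\qquad D_j=\big(1-(1-r_{j+1})z\big)\prod_{i\le j}(1-\mu_iz).$$

Taking $j=n$ gives the spectrum, and primitivity follows. ∎

We now combine the two constructions. The idea of replacing a diagonal entry by a matrix with the same Perron root is due to Šmigoc [14]. Here an extra lane keeps the replacement banded.

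**THEOREM 4.2.** *Let $\Lambda$ be admissible with $s_t>0$ for all $t$. There are an integer $k$ and a number $\kappa$, depending only on $\Lambda$, with the following property. Let $\ell\ge1$, let $\mu_1,\dots,\mu_\ell\in[0,1)$, and let $w_1\ge\dots\ge w_\ell>0$. Then some primitive stochastic matrix of order $k+\ell$ and bandwidth at most four has a spectrum consisting of $\Lambda$, the $\mu_i$, and zeros, and a stationary vector proportional to*

$$(\xi_1,\dots,\xi_k,w_1,\dots,w_\ell),\qquad\xi_1+\dots+\xi_k=\kappa w_1.$$

*Proof.* Choose $\vartheta<1$ so close to one that $(1,\lambda_2/\vartheta,\dots,\lambda_d/\vartheta)$ is admissible. This is possible because $\vartheta^t$ dominates the other powers for large $t$, and the finitely many remaining $s_t$ are positive. Let $\hat f$ be the polynomial of this list, and take $Q$ and $h$ from Lemma 2.1.

Since $h(1)=1$, the series $h^*=z(1-h)/(1-z)$ has coefficients $h^*_t=\sum_{j\ge t}h_j$. It is $\theta$-regular, and $Qh^*=z\hat f/(1-z)$ is a polynomial. Apply Lemma 2.2 to $h$ and $h^*$ with the same $L_j$.

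Run Algorithm 2.1, and add a lane $(V^*_x)$ whose rungs are placed as in Step 2 but carry the coefficients obtained from $h^*$. This lane ends in an exit $V^*_0$, which is not a vertex. The order $U_0,V_1^*,V_1,W_1,U_1,\dots$ has bandwidth at most four.

Let $\hat A$ be the resulting matrix, $y$ the vector of weights of the edges into the exit, and $e$ the coordinate vector of $U_0$. The new lane creates no cycle, so $\det(I-z\hat A)=\hat f$. By (2.2) and (2.5),

$$z\,e^T(I-z\hat A)^{-1}y=\frac{Qh^*}{\hat f}=\frac z{1-z}.$$

Hence $A=\vartheta\hat A$ satisfies

$$\det(I-zA)=(1-\vartheta z)g(z),\qquad e^T(I-zA)^{-1}y=\frac1{1-\vartheta z}.\tag{4.1}$$

Put $\kappa=1/(1-\vartheta)$. Apply Theorem 4.1 to the weights $((\kappa-1)w_1,w_1,w_1,w_2,\dots,w_\ell)$ and the non-Perron eigenvalues $0,\mu_1,\dots,\mu_\ell$. Its hypothesis holds because the weights are nonincreasing from the second one onward. The resulting matrix has $C_{11}=\vartheta$. Write

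$$C=\begin{pmatrix}\vartheta&a^T\\ b&C'\end{pmatrix},\qquad\widetilde C=\begin{pmatrix}A&ya^T\\ be^T&C'\end{pmatrix}.$$

The matrix $\widetilde C$ is nonnegative and irreducible. The vector $y$ is supported on $U_0$ and $V_1^*$, so listing the vertices of $A$ in reverse order gives $\widetilde C$ bandwidth at most four.

By (4.1), the Schur complements of the first blocks in $I-zC$ and $I-z\widetilde C$ coincide. Thus $\det(I-z\widetilde C)=g(z)\det(I-zC)$, and the two inverses have the same lower right block.

Make $\widetilde C$ stochastic by diagonal similarity. The stationary probability of a state $i$ is $\lim_{z\to1}(1-z)[(I-z\widetilde C)^{-1}]_{ii}$, which is unchanged by this similarity. On the states of $C'$ it therefore agrees with that of $C$. The states of $A$, together with the first state of $C'$, are the $k$ exceptional states. ∎

For constant $w_i$, the stationary distribution in Theorem 4.2 is within total variation distance $O(1/n)$ of uniform, where $n=k+\ell$ and the implied constant depends on $\Lambda$.

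## 5. An example and an application

*Example 5.1.* For $n=5$, uniform $\pi$, and all $\mu_i=0$, Theorem 4.1 gives

$$C=\begin{pmatrix}1/2&1/6&1/3&0&0\\1/2&1/6&1/3&0&0\\0&1/6&1/12&3/20&3/5\\0&1/2&1/4&1/20&1/5\\0&0&0&4/5&1/5\end{pmatrix}.$$

This matrix is doubly stochastic with spectrum $(1,0,0,0,0)$. By contrast, a tridiagonal doubly stochastic matrix of order $n$ has a non-Perron eigenvalue of modulus at least $\cos(\pi/n)$ [2]. So the bandwidth in Theorem 4.1 is also optimal.

The results transfer from a line to any connected graph by the ordering behind Sekanina's theorem [13].

**COROLLARY 5.2.** *Let $\Gamma$ be a connected graph with $n$ vertices.*

(a) *If $\Lambda$ is admissible and $n\ge n_0(\Lambda)$, then $\Lambda$ is the nonzero spectrum of a primitive Markov chain on the vertices of $\Gamma$ whose jumps have graph distance at most seven.*

(b) *Every list $(1,\mu_2,\dots,\mu_n)$ with $\mu_i\in[0,1)$ is the spectrum of a doubly stochastic chain on the vertices of $\Gamma$ whose jumps have graph distance at most five.*

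*Proof.* Attach an auxiliary vertex $x_0$ to a spanning tree. Take a closed walk $x_0,\dots,x_{2n}$ that traverses each of the $n$ edges once in each direction. A tree is bipartite, so each edge is traversed exactly once at an odd step.

Give the label $i$ to the endpoint farther from $x_0$ of the edge traversed at step $2i-1$. This labels each vertex of $\Gamma$ once, and vertex $i$ is $x_{2i-2}$ or $x_{2i-1}$. Hence vertices $i$ and $j$ are at distance at most $2|i-j|+1$. Now apply Theorems 2.3 and 4.1. ∎

## 6. Concluding remarks

When zeros may be appended, jumps of length three impose no restriction on the nonzero spectrum of a primitive Markov chain, whereas jumps of length two do. Three questions remain open here.

- We have not estimated $n_0(\Lambda)$. The inequalities of [7, 11] show that it cannot depend on the length of $\Lambda$ alone; see also the survey [12].
- The obstruction in section 3 uses vanishing traces. It does not decide whether admissible lists with all $s_t>0$ always have pentadiagonal realizations.
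- Theorem 4.2 leaves finitely many stationary probabilities unprescribed. We have not proved that an absolute bandwidth suffices for exactly doubly stochastic realizations of all admissible lists.
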